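# How Much to Talk, How Much to Work: Multilevel Dynamic Batch Sizes and Uplink Lower Bounds for Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Shi *et al.* bounded the squared gradient norm of federated learning with exponentially growing batches by $O(1/\sqrt{K\log E})$, where each of $K$ devices computes $E$ stochastic gradients and uploads $O((K\log E)^{3/4})$ models. We improve this guarantee to a full trade-off between uplink bits and parallel computation. Consider $L$-smooth non-convex losses on $\mathbb R^d$ with initial gap $\Delta$, gradient variance $\sigma^2$ and gradient dissimilarity $\zeta^2\le\infty$. Put $n=L\Delta/\epsilon\ge1$ and $m=\min\{K,1+\zeta^2/\epsilon\}$. For every $E\ge n(1+\sigma^2/(K\epsilon))$, a multilevel batch size scheme reaches accuracy $\epsilon$ with $O(n)$ rounds, $O(E)$ gradients per device, and $O(d[m+n\sqrt m+n^2\sigma^2/(\epsilon E)])$ expected uplink bits in total, plus a one-time start-up upload. Apart from that upload, we prove matching lower bounds for all randomized protocols that use a fresh sample for each gradient, whatever their local steps and encodings. The lower bounds require high dimension, and $n$ and $m$ above an absolute constant. When broadcasting is cheap, the resulting training time improves the best previous bounds known to us by a factor of up to $K^{1/6}$.

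***Index Terms*—** Federated learning, dynamic batch sizes, communication complexity, non-convex optimization.

## I. Introduction

A device in federated learning (FL) spends its time on computing gradients ("working") and on uploading them ("talking"). Larger batches give more accurate messages, so more work should buy less talk. This paper determines the rate of that exchange.

Shi *et al.* [1] studied the question through dynamic batch sizes assisted federated learning (DBFL), which is local SGD with geometrically growing batches. Their main theorem and its corollary give the rate $O(1/\sqrt{K\log E})$. For accuracy $\epsilon$, this guarantee asks each device for about $\epsilon^{-3/2}$ model uploads and $\exp(\Theta(1/(K\epsilon^2)))$ gradients.

Better guarantees are known. Mini-batch SGD needs $O(1/\epsilon)$ uploads and $O(1/\epsilon+1/(K\epsilon^2))$ gradients per device [2]. Compression reduces the uploads further, but for heterogeneous devices the available methods each lose something. DIANA [3], [4] tolerates noise well, yet its guarantee saves at most a factor $K^{1/3}$. MARINA [5] saves $\sqrt K$ with exact gradients. The recent stochastic method M4 [6] pays more for noise than is needed on identical devices [7]. Moreover, the lower bounds in this line of work restrict both the algorithm and the compressor.

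Our contributions are the following.

- We propose multilevel DBFL (ML-DBFL), in which the batch size grows exponentially with the *level* of a round in a binary hierarchy. Under weaker assumptions than those of [1], for any $1\le q\le\sqrt K$ it uploads $q$ times less than mini-batch SGD for at most $q$ times the work, up to constants and a start-up upload (Theorem 1).
- We prove a matching information-theoretic lower bound in high dimension, when $n$ and $m$ exceed an absolute constant. It counts bits, and it allows arbitrary encodings, local steps with fresh samples, and unlimited broadcasting (Theorem 2).
- For a time model that is linear in rounds, gradients and bits, we obtain the initial batch size in closed form. Under the conditions of the lower bound, the resulting time is optimal up to a constant factor and the start-up upload (Corollary 2).

Section II explains the idea, and Section III gives the algorithm and its analysis. Section IV contains the lower bound and the batch size control. Section V compares guarantees, Section VI discusses earlier work, and Section VII concludes.

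## II. Preliminaries of Multilevel Batch Sizes

The calculation in this section is motivation only. Suppose that steps have length about $\sqrt\epsilon/L$, that batches have size $B$, and write $\kappa=\sigma^2/(B\epsilon)$. The difference of two batch gradients taken $l$ rounds apart has squared norm about $(l^2+\kappa)\epsilon$. If each coordinate of such a difference is reported by $s$ of the $K$ devices, the server incurs a squared error of about $(l^2+\kappa)\epsilon/s$. A full upload by all devices is affordable once in $K/s$ rounds.

There are two obvious ways to bridge the rounds between full uploads. Chaining consecutive differences adds the noise $K/s$ times, which forces $s\gtrsim\sqrt{K(1+\kappa)}$. Referring every difference to the last full upload makes $l$ as large as $K/s$, which forces $s\gtrsim\kappa+K^{2/3}$.

A binary hierarchy avoids both losses. Every round is linked to the last full upload by at most one difference of each length $2^j$. Long differences are rare, so they can be given larger batches and more bits. We will show that an average of $s=O(\kappa+\sqrt K)$ suffices.

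## III. Federated Learning With Multilevel Dynamic Batch Sizes

### A. Multilevel DBFL Algorithm Design

A server without data and $K$ devices solve

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)=\frac1K\sum_{i=1}^K f_i(\mathbf w),\qquad f_i(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf w;\xi).$$

An *access* by device $i$ returns $\nabla F_i(\mathbf w;\xi)$ for a fresh independent sample $\xi$. We write $T$ for the number of rounds, $E$ for the number of accesses per device, and $U$ for the number of bits uploaded by all devices together.

Messages are formed by a standard compressor $\mathcal C_{p,a}$ in the style of [8], where $p\in(0,1]$ and $a>0$. Each coordinate of $\mathbf x$ is rounded, randomly and without bias, to an adjacent multiple of $a/\sqrt d$. It is then kept and divided by $p$ with probability $p$, and set to zero otherwise. All choices are independent, and the kept positions come from randomness shared with the server.

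A kept integer multiple $z$ is sent as a sign bit and the Elias gamma code of $|z|+1$. This takes at most $2+2\log_2(1+|z|)$ bits. The compressor is unbiased, and

$$\mathbb E\|\mathcal C_{p,a}(\mathbf x)-\mathbf x\|^2\le\Big(\frac1p-1\Big)\|\mathbf x\|^2+\frac{a^2}{4p},\tag{1}$$

$$\mathbb E[\text{bits}]\le 2pd\,\big[1+\log_2(1+\|\mathbf x\|/a)\big].\tag{2}$$

Here (1) holds because rounding adds variance at most $a^2/(4d)$ to each coordinate. Inequality (2) follows from Jensen's inequality, since the mean of $\mathbb E|z|$ over the coordinates is $\|\mathbf x\|_1/(a\sqrt d)\le\|\mathbf x\|/a$.

Given a height $h\ge0$, the *level* of round $t$ is the largest $j\le h$ such that $2^j$ divides $t$. In particular, round $0$ has level $h$.

---

**Algorithm 1** Multilevel DBFL (ML-DBFL)

**Initialization:** model $\mathbf w^0$, learning rate $\gamma$, height $h$, and $(B_j,p_j,a_j)$ for $0\le j\le h$.

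**For** $t=0,\dots,T-1$, with $j$ the level of $t$:

1. The server broadcasts $\mathbf w^t$. Each device $i$ computes the mean $\mathbf g_i^t$ of $B_j$ accesses at $\mathbf w^t$.
2. Device $i$ sets $\mathbf x_i^t=\mathbf g_i^t$ if $j=h$, and $\mathbf x_i^t=\mathbf g_i^t-\mathbf g_i^{t-2^j}$ if $j<h$. It uploads $\mathcal C_{p_j,a_j}(\mathbf x_i^t)$.
3. Let $\mathbf c^t$ be the mean of the $K$ uploads. The server sets $\mathbf v^t=\mathbf c^t$ if $j=h$, and $\mathbf v^t=\mathbf v^{t-2^j}+\mathbf c^t$ if $j<h$.
4. The server sets $\mathbf w^{t+1}=\mathbf w^t-\gamma\mathbf v^t$.

**Return** an iterate drawn uniformly from $\mathbf w^0,\dots,\mathbf w^{T-1}$.

---

One coding convention is needed. If $p_h=1$, then in a level-$h$ round $t>0$ each device sends the differences between its integers and those of round $t-2^h$. This does not change the decoded vector. A device stores at most $h+1$ past gradients.

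### B. Convergence Analysis for the ML-DBFL Algorithm

*Assumption 1 (Smoothness):* Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf w^0)-\inf f\le\Delta$.

*Assumption 2 (Variance and Dissimilarity):* Accesses are unbiased, and for all $i$ and $\mathbf w$,

$$\mathbb E\|\nabla F_i(\mathbf w;\xi)-\nabla f_i(\mathbf w)\|^2\le\sigma^2,\qquad \frac1K\sum_{i=1}^K\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|^2\le\zeta^2 .$$

The value $\zeta=\infty$ is allowed. The second-moment bound $\mathbb E\|\nabla F_i(\mathbf w;\xi)\|^2\le\delta^2$ assumed in [1] implies the second inequality with $\zeta=\delta$. Let $\zeta_0^2$ be the left side of that inequality at $\mathbf w^0$, which is always finite. Throughout, $c$ and $C$ denote positive absolute constants.

For $0<\epsilon\le L\Delta$ and an integer $B_0\ge\max\{1,\sigma^2/(K\epsilon)\}$, define

$$n=\frac{L\Delta}{\epsilon},\qquad m=\min\Big\{K,\,1+\frac{\zeta^2}{\epsilon}\Big\},\qquad \kappa=\frac{\sigma^2}{B_0\epsilon}\le K .$$

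Take $\gamma=1/(2L)$, $T=\lceil n\rceil$ and $h=\lfloor\log_2\min\{\sqrt m,n\}\rfloor$. With $m_j=4^j$ for $j<h$ and $m_h=m$, set

$$\begin{aligned}B_j&=\lceil 2^{j/2}B_0\rceil,& s_j&=\kappa+2^{(h-j)/2}m_j,\\ p_j&=\min\{1,24s_j/K\},& a_j^2&=(m_j+2^{-j/2}\kappa)\,\epsilon.\end{aligned}\tag{3}$$

***Theorem 1:*** Under Assumptions 1 and 2, Algorithm 1 with these parameters satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf w^t)\|^2\le38\epsilon,\qquad E\le28nB_0,$$

$$\mathbb E[U]\le Cd\Big(m+n\sqrt m+\frac{n\sigma^2}{\epsilon B_0}\Big)+CU_0,\tag{4}$$

where $U_0=Kd\ln(1+\zeta_0^2/(K\epsilon))$ is a start-up cost paid in round $0$.

*Proof:* See Appendix A. ■

If $\zeta_0^2\le K\epsilon$, then $U_0\le dm$. Otherwise $m=K$, and $U_0\le dn\sqrt m$ as soon as $n\ge\sqrt K\ln(1+\zeta_0^2/(K\epsilon))$.

Choosing $B_0=\max\{1,\lceil q\sigma^2/(K\epsilon)\rceil\}$ with $1\le q\le\sqrt K$ gives $O(dn/q)$ bits per device, plus a one-time $O(d+U_0/K)$. This is the exchange announced in the introduction. The next corollary states the result as a rate, in the form used by [1].

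***Corollary 1:*** Under Assumptions 1 and 2, let $E,M\ge1$ and

$$\epsilon=\frac{L\Delta}{E}+\sigma\sqrt{\frac{L\Delta}{KE}}+\Big(\frac{L^2\Delta^2\sigma^2}{KEM}\Big)^{1/3}+\frac{L\Delta}{\sqrt K\,M}.\tag{5}$$

An expected squared gradient norm $O(\epsilon)$ is attained with $O(E)$ accesses per device and, on average, $O(dM+U_0/K)$ uplink bits per device.

*Proof:* See Appendix B. ■

## IV. ML-DBFL Over Mobile Edge Devices

### A. Problem Formulation

We first fix the class of competing methods. A *protocol* may know $L,\Delta,\sigma,\zeta,\epsilon$ and may use shared and private randomness. Each round has three parts.

1. The server broadcasts anything it knows, and announces an integer $B^{(t)}\ge0$.
2. Each device makes at most $B^{(t)}$ accesses, at points that it chooses adaptively. Accesses are its only direct source of information about $f_i$.
3. Each device uploads a word from a prefix-free binary code known to the server. The code may consist of the empty word alone, so the server can leave devices out.

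The server decides when to stop and outputs $\hat{\mathbf w}$. The parallel work is $E=\sum_tB^{(t)}$. This class contains DBFL, Algorithm 1, and methods with error feedback, control variates or adaptive batch sizes.

*Communication:* The uplink has total rate $KR$, shared in proportion to message lengths. If every device sends $N$ bits, a round takes $N/R$, as in [1]. Each round also has a fixed latency $t^{lat}\ge0$, which includes the broadcast.

*Computing:* An access takes time $t_0>0$. We use this linear model in place of the quadratic GPU fit of [1]. An access may stand for one hardware-sized micro-batch.

The total time is therefore

$$\Phi=t^{lat}\,T+t_0E+\frac{U}{KR}.\tag{6}$$

***Theorem 2:*** There are absolute constants $c,C>0$ such that the following holds whenever $n\ge C$ and $m\ge C$. Let $\bar E,\bar U<\infty$ and $d\ge Cn\ln(nK(\bar E+2))$. Suppose that, on every instance in $\mathbb R^d$ satisfying Assumptions 1 and 2, a protocol attains $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\epsilon$ with expected costs at most $\bar T,\bar E,\bar U$. Then

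$$\bar T\ge cn,\qquad \bar E\ge cn\Big(1+\frac{\sigma^2}{K\epsilon}\Big),\qquad \bar U\ge cd\Big(m+n\sqrt m+\frac{n^2\sigma^2}{\epsilon\bar E}\Big).\tag{7}$$

The hard instances also satisfy the second-moment bound of [1] with $\delta^2\le C(\sigma^2+L\Delta+m\epsilon)$.

*Proof:* See Appendices C–E. ■

The first two inequalities have the familiar orders [2], [9], [10]. The new statement is the third, which matches (4) apart from $U_0$ when $\bar E$ is of order $nB_0$.

### B. Optimal Control Solutions for ML-DBFL

Let $\tau=d/R$ be the time for all devices to upload one bit per coordinate. Let $\omega=t_0\sigma^2/(K\epsilon)$ be the time they need to average the noise down to $\epsilon$. Define

$$\Phi^*=n\Big(t^{lat}+t_0+\omega+\sqrt{\tau\omega}+\frac{\tau\sqrt m}{K}\Big)+\frac{\tau m}{K}.$$

***Corollary 2:*** Under Assumptions 1 and 2 with $\epsilon\le L\Delta$, the choice

$$B_0=\Big\lceil\max\{t_0,\ \omega,\ \sqrt{\tau\omega}\}\big/t_0\Big\rceil\tag{8}$$

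gives accuracy $38\epsilon$ in expected time $O\big(\Phi^*+\tau\ln(1+\zeta_0^2/(K\epsilon))\big)$. Replacing $\epsilon$ by $\epsilon/38$ changes this time by at most a constant factor.

Conversely, if $n,m\ge C$ and $d\ge Cn\ln(nK(\Phi^*/t_0+2))$, every protocol that guarantees accuracy $\epsilon$ has worst-case expected time at least $c\Phi^*$.

*Proof:* Insert Theorem 1 into (6). The terms that depend on $B_0$ are of order $n(t_0B_0+\tau\omega/(t_0B_0))$, and (8) gives the upper bound.

For the converse, let $\bar T,\bar E,\bar U$ be the worst-case expected costs. The worst-case expected time is at least one third of $t^{lat}\bar T+t_0\bar E+\bar U/(KR)$. We may assume $t_0\bar E\le\Phi^*$ and $\bar U<\infty$, so Theorem 2 applies. The claim follows from (7) and

$$t_0\bar E+\frac{n^2\tau\omega}{t_0\bar E}\ge2n\sqrt{\tau\omega}.\qquad■$$

## V. Performance Evaluation

Our evaluation is analytical. We report no experiments and have not optimized the constants.

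Table I compares guarantees for arbitrarily heterogeneous devices, where $m=K$. It omits start-up costs and the common terms $t^{lat}+t_0+\omega$. Earlier methods are charged only $O(1)$ bits per transmitted coordinate.

**TABLE I.** Order of the guaranteed time, divided by $n$

| Method | General parameters | At $\omega=\tau/K$ |
|---|---|---|
| Mini-batch SGD [2] | $\tau$ | $\tau$ |
| DIANA [3], [4] | $\sqrt{\tau\omega}+\tau K^{-1/3}$ | $\tau K^{-1/3}$ |
| M4 [6] | at least $(\tau^2\omega)^{1/3}$ | at least $\tau K^{-1/3}$ |
| ML-DBFL | $\sqrt{\tau\omega}+\tau K^{-1/2}$ | $\tau K^{-1/2}$ |

The DIANA row comes from its round bound $O(n[1+q^{3/2}/\sqrt K+q\sigma^2/(KB\epsilon)])$ for compression factor $q$ and batch size $B$ (see also the comparison in [5]), after optimizing $q$ and $B$. The M4 row is the duration of a round prescribed in [6, Theorem 3.5]. M4 also compresses the downlink, which we do not attempt.

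ML-DBFL improves on all three rows when $K^{-3/2}\ll\omega/\tau\ll K^{-2/3}$. At $\omega=\tau/K$ the gain is $K^{1/6}$, provided that $t^{lat}+t_0=O(\tau/\sqrt K)$. If a broadcast is as slow as a full upload, there is no gain in the order of the time.

## VI. Related Works

Growing batches were used to save communication by Yu and Jin [11], and were combined with local steps in [1]. Fradin *et al.* [2] compare uncompressed methods by total time. The term $\sqrt{\tau\omega}$ was obtained for identical devices by Shadowheart SGD [7]. The factor $\sqrt K$ is that of MARINA [5], which builds on recursive estimators such as SPIDER [12]. The online variant of MARINA assumes mean-square smoothness of the sample gradients and evaluates one sample at two points. Neither is available in our model.

The binary hierarchy of gradient differences is not our invention. It was used in private optimization by Asi *et al.* [13] and Arora *et al.* [14]. What we add is its use for compressed uploads, with an allocation (3) of batches and bits that loses no logarithmic factor after start-up.

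The non-convex lower bounds of [7] and [15] concern zero-respecting methods with prescribed compressors. Bit lower bounds for general protocols are known for sums of quadratics [16] and for distributed mean estimation [17]–[19].

Our hard function uses the randomly rotated chain of Carmon *et al.* [9] and a smooth progress indicator in the spirit of Arjevani *et al.* [10]. The new ingredient is a *key* between consecutive links, which forces the devices to solve a fresh mean estimation problem for each link. The Fisher information calculation in Lemma 3 follows Barnes *et al.* [19]. Its conversion to mutual information by a logarithmic Sobolev inequality follows Aras *et al.* [20].

## VII. Conclusion

Letting batch sizes grow across the levels of a binary hierarchy replaces the logarithmic rate of DBFL by the polynomial rate (5), without a second-moment assumption. In high dimension, and for $n$ and $m$ above a constant, the resulting trade-off among rounds, parallel work and uplink bits is optimal up to constants and the start-up upload. We have not determined the exact start-up cost, the trade-off in low dimension, or the effect of reusing samples.

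## Appendix

### A. Proof of Theorem 1

Let $\mathcal T_j$ be the set of rounds of level $j$. Since $2^h\le T$, we have $|\mathcal T_j|\le2T/2^j$. Hence

$$E\le\sum_j 2T\,2^{-j}\cdot2\cdot2^{j/2}B_0\le14TB_0\le28nB_0.$$

From (3) and $4^h\le m\le K$,

$$s_j\le2K,\qquad \frac{\sigma^2}{B_j}\le2^{-j/2}\kappa\epsilon,\qquad\sum_{j=0}^h\frac{a_j^2}{s_j}\le\epsilon\sum_{j=0}^h\big(2^{-(h-j)/2}+2^{-j/2}\big)\le7\epsilon.\tag{9}$$

Let $\Sigma_f$, $\Sigma_v$ and $\Sigma_e$ be the sums over $t<T$ of $\mathbb E\|\nabla f(\mathbf w^t)\|^2$, $\mathbb E\|\mathbf v^t\|^2$ and $\mathbb E\|\mathbf v^t-\nabla f(\mathbf w^t)\|^2$, respectively. They are finite by induction on $t$. Smoothness and $\gamma=1/(2L)$ give

$$f(\mathbf w^{t+1})\le f(\mathbf w^t)-\frac\gamma2\|\nabla f(\mathbf w^t)\|^2-\frac\gamma4\|\mathbf v^t\|^2+\frac\gamma2\|\mathbf v^t-\nabla f(\mathbf w^t)\|^2 .$$

Summing and using $L\Delta\le T\epsilon$,

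$$\Sigma_f+\tfrac12\Sigma_v\le4T\epsilon+\Sigma_e.\tag{10}$$

*Size of the messages.* Suppose that $t>0$ has level $j$. Round $t-2^j$ has level at least $j$, so its batch size is at least $B_j$. Splitting the difference into two noise terms and a difference of true gradients,

$$\mathbb E\|\mathbf g_i^t-\mathbf g_i^{t-2^j}\|^2\le3L^2\,\mathbb E\|\mathbf w^t-\mathbf w^{t-2^j}\|^2+\frac{6\sigma^2}{B_j}\le2^j\sum_{l=t-2^j}^{t-1}\mathbb E\|\mathbf v^l\|^2+6a_j^2 .$$

For fixed $j$, the summation ranges are disjoint. Thus, for every $i$ and every $j\le h$,

$$\sum_{t\in\mathcal T_j\setminus\{0\}}\mathbb E\|\mathbf g_i^t-\mathbf g_i^{t-2^j}\|^2\le2^j\Sigma_v+6a_j^2|\mathcal T_j|.\tag{11}$$

Put $X_t=\frac1K\sum_i\mathbb E\|\mathbf x_i^t\|^2$. For $j<h$, (11) bounds $\sum_{t\in\mathcal T_j}X_t$.

If $p_h<1$, then $m<K$, so $\zeta^2\le m\epsilon$. In that case $X_t\le\mathbb E\|\nabla f(\mathbf w^t)\|^2+\zeta^2+\sigma^2/B_h$ for $t\in\mathcal T_h$, and

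$$\sum_{t\in\mathcal T_h}X_t\le\Sigma_f+a_h^2|\mathcal T_h|.\tag{12}$$

*Error of the estimator.* Let $\mathbf e^t=\mathbf c^t-\frac1K\sum_i\mathbf x_i^t$. The compressors are independent and unbiased, and $Kp_j\ge s_j/2$. So (1) gives, for $t\in\mathcal T_j$,

$$\mathbb E\|\mathbf e^t\|^2\le\frac{X_t\,\mathbf 1\{p_j<1\}}{24s_j}+\frac{a_j^2}{2s_j}.$$

Write $\bar{\mathbf g}^t=\frac1K\sum_i\mathbf g_i^t$. Unrolling step 3, the batch gradients telescope. Hence $\mathbf v^t-\bar{\mathbf g}^t$ is the sum of the $\mathbf e^l$ along the chain $t,\ t-2^j,\dots$, which ends at a level-$h$ round.

The $\mathbf e^l$ are martingale differences and therefore orthogonal. A round $l$ of level $j$ lies only on the chains of rounds in $[l,l+2^j)$. By (9), (11) and (12),

$$\begin{aligned}\sum_t\mathbb E\|\mathbf v^t-\bar{\mathbf g}^t\|^2&\le\sum_j2^j\sum_{t\in\mathcal T_j}\mathbb E\|\mathbf e^t\|^2\\&\le\sum_{j<h}\frac{4^j\Sigma_v}{24s_j}+\frac{2^h\Sigma_f}{24s_h}+2T\sum_j\frac{a_j^2}{s_j}\\&\le\frac{\Sigma_v}8+\frac{\Sigma_f}{24}+14T\epsilon .\end{aligned}$$

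The last step uses $\sum_{j<h}4^j/s_j\le\sum_{j<h}2^{-(h-j)/2}\le3$ and $s_h\ge2^h$.

Also $\mathbb E\|\bar{\mathbf g}^t-\nabla f(\mathbf w^t)\|^2\le\sigma^2/(KB_0)\le\epsilon$. Therefore $\Sigma_e\le\Sigma_v/4+\Sigma_f/12+30T\epsilon$, and (10) yields

$$\Sigma_f\le38T\epsilon,\qquad\Sigma_v\le136T\epsilon.\tag{13}$$

*Number of bits.* By (2) and $Kp_j\le24s_j$, a directly coded round of level $j$ costs at most $Cds_j(1+X_t/a_j^2)$ bits in expectation. Since $a_j^2\ge4^j\epsilon$, (11)–(13) show that all rounds of level $j$ together cost

$$O(d\,s_jT/2^j).\tag{14}$$

This covers $j<h$, and also $j=h$ when $p_h<1$.

Now let $p_h=1$, so that $K\le24s_h$. For $t\in\mathcal T_h\setminus\{0\}$, the lattice vector coded by device $i$ has norm at most $\|\mathbf g_i^t-\mathbf g_i^{t-2^h}\|+2a_h$. So (2) and (11) again give (14) for these rounds.

In round $0$, the inequality $\|\nabla f(\mathbf w^0)\|^2\le2L\Delta$ gives $X_0/a_h^2\le1+2n/m+\zeta_0^2/(m\epsilon)$. By (2) and Jensen's inequality, this round costs

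$$O\Big(Kd\Big[1+\frac nm+\ln\Big(1+\frac{\zeta_0^2}{m\epsilon}\Big)\Big]\Big).$$

The first two terms are within (14). The logarithm is at most $\ln2$ if $m<K$, and it contributes $O(U_0)$ if $m=K$.

Finally,

$$T\sum_j\frac{s_j}{2^j}=O\Big(n\kappa+n2^h+\frac{nm}{2^h}\Big)=O(n\kappa+n\sqrt m+m),$$

which proves (4). ■

### B. Proof of Corollary 1

If $\epsilon>L\Delta$, return $\mathbf w^0$, for which $\|\nabla f(\mathbf w^0)\|^2\le2\epsilon$. Otherwise take $B_0=\lceil E/n\rceil$. The four terms of (5) give, in order,

$$n\le E,\qquad \frac En\ge\frac{\sigma^2}{K\epsilon},\qquad\frac{n^2\sigma^2}{K\epsilon E}\le M,\qquad\frac n{\sqrt K}\le M.$$

So Theorem 1 applies and $nB_0\le2E$. Dividing (4) by $K$ and using $m\le K$ finishes the proof. ■

### C. The Hard Instances

Translate so that $\mathbf w^0=0$, and let $D=\lfloor d/2\rfloor$. We use variables $\mathbf x=(\mathbf u,\mathbf y)\in\mathbb R^D\times\mathbb R^D$ and ignore any remaining coordinate. For an integer $J\le D/2$ and $\mu\ge1$, draw independently:

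- a uniformly random orthonormal system $\mathbf o_1,\dots,\mathbf o_J$;
- keys $\mathbf k_j\sim N(0,I/D)$ for $0\le j<J$;
- offsets $\mathbf z_{ij}\sim N(0,\mu I/D)$ for $1\le i\le K$ and $0\le j<J$.

Write $u_j=\langle\mathbf u,\mathbf o_j\rangle$ and $\bar{\mathbf z}_j=\frac1K\sum_i\mathbf z_{ij}$. Call the draw *regular* if, for all $i$ and $j$,

$$\tfrac34\le\|\mathbf k_j\|^2\le4,\qquad\|\mathbf z_{ij}\|\le2\sqrt\mu,\qquad\|\bar{\mathbf z}_j\|\le2\sqrt{\mu/K}.$$

By chi-square tail bounds, a draw is irregular with probability at most $CJKe^{-cD}$.

Fix nonnegative, nondecreasing $C^\infty$ functions $\theta,\psi,\phi$ with compactly supported derivatives, such that:

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\psi=0$ on $(-\infty,1]$ and $\psi'\ge1$ on $[2,3]$;
- $\phi'\ge3$ on $[-1,2]$.

Define

$$S_j=\sum_{l>j}\theta(u_l-2),\qquad A_0=1-\theta(S_0),\qquad A_j=\theta(S_{j-1})-\theta(S_j)\quad(1\le j\le J).$$

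The $A_j$ are nonnegative and sum to one. If no $u_l$ lies in $[2,3]$, then locally $A_j\equiv1$ for the last index $j$ with $u_j>3$, where $j=0$ if there is none.

***Lemma 1:*** Let dots denote derivatives along any unit direction. Then $\sum_j(|\dot A_j|+|\ddot A_j|)\le C$.

*Proof:* Put $\theta_l=\theta(u_l-2)$. Since $\theta\ge0$ and $\theta''$ is bounded, $(\theta')^2\le C\theta$. Hence $|\dot\theta_l|+|\ddot\theta_l|\le C(\theta_l+\dot u_l^2)$, where $\sum_l\dot u_l^2\le1$.

Let $j_0$ be the first index with $S_{j_0}<1$, and let $j_1=\max\{j_0-1,0\}$. Then $S_{j_1}<2$. For $j<j_0$, the first two derivatives of $\theta(S_j)$ vanish.

The sequence $(S_j,\dot S_j,\ddot S_j)$, $j_1\le j\le J$, ends at zero and has total variation at most $C(S_{j_1}+1)\le C$. It therefore stays in a fixed bounded set. On that set the two derivatives of $\theta(S)$, namely $\theta'(S)\dot S$ and $\theta''(S)\dot S^2+\theta'(S)\ddot S$, are Lipschitz functions of $(S,\dot S,\ddot S)$. So they are bounded and have bounded total variation in $j$, which is the claim. ■

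Let $\chi(\mathbf y)=1-\theta(\|\mathbf y\|-1)$. Let $\mathcal H_r$ be the Huber function, equal to $\|\mathbf y\|^2/2$ for $\|\mathbf y\|\le r$ and to $r\|\mathbf y\|-r^2/2$ otherwise. For parameters $r,\alpha,\varrho$, set

$$\begin{aligned}
Q_j&=\chi(\mathbf y/r)\big[\langle\mathbf y,\mathbf k_j\rangle+\theta(4\langle\mathbf y,\mathbf k_j\rangle-1)\,\phi(u_{j+1})\big],\\
G&=\alpha\sum_{j=1}^J\psi(u_j)+\sum_{j=0}^{J-1}A_jQ_j,\\
\Psi&=\mathcal H_\varrho(\mathbf u)+\mathcal H_r(\mathbf y)-\chi(\mathbf u/\varrho)\,G,\\
\Psi_i&=\Psi-\chi(\mathbf u/\varrho)\chi(\mathbf y/r)\sum_{j=0}^{J-1}A_j\langle\mathbf y,\mathbf z_{ij}\rangle,
\end{aligned}$$

and $\bar\Psi=\frac1K\sum_i\Psi_i$. We call the second summand in $Q_j$ its *gate*. It exposes $\mathbf o_{j+1}$ only at points where $\mathbf y$ is well aligned with $\mathbf k_j$.

***Lemma 2:*** There are absolute constants $r\ge4$, $\alpha$, $c_1$, $C_1$ and a radius $1\le\varrho\le C_1\sqrt J$ such that the following hold for $1\le\mu\le c_1K$ and every regular draw.

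(a) Each $\Psi_i$ is $C_1\sqrt\mu$-smooth, with $\|\nabla\Psi_i\|\le C_1(\sqrt J+\sqrt\mu)$ and $\|\nabla\Psi_i-\nabla\bar\Psi\|\le C_1\sqrt\mu$. Moreover, $\bar\Psi(0)-\inf\bar\Psi\le C_1J$.

(b) $\|\nabla\bar\Psi(\mathbf x)\|\ge1/16$, unless $\|\mathbf u\|<\varrho$ and $u_J>3$.

*Proof:* We choose the parameters in turn. The norm $\|\nabla_{\mathbf y}Q_j\|$ is bounded uniformly in $r\ge1$, so fix $r\ge4$ with $\|\nabla_{\mathbf y}Q_j\|\le r-1$. Each $Q_j$ and its first two derivatives are then bounded by an absolute constant.

By Lemma 1, we can fix $\alpha$ so that $|\sum_jQ_j\,\partial A_j/\partial u_l|\le\alpha-4$ for all $l$. Lemma 1 and orthonormality also give

$$|G|\le CJ,\qquad\|\nabla G\|\le C\sqrt J,\qquad\|\nabla^2G\|\le C.$$

Take $\varrho$ to be a sufficiently large constant multiple of $\sqrt J$. Then $\chi(\mathbf u/\varrho)G$ has gradient norm at most $C\sqrt J+CJ/\varrho\le\varrho-1$, and Hessian norm at most $C$.

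By Lemma 1 again, $\Psi_i-\Psi$ and its first two derivatives are bounded by $C\max_j\|\mathbf z_{ij}\|$. The same holds for $\bar\Psi-\Psi$ with $C\max_j\|\bar{\mathbf z}_j\|$. This proves (a). For small $c_1$ it also gives $\|\nabla\bar\Psi-\nabla\Psi\|\le1/16$.

For (b), it remains to show $\|\nabla\Psi\|\ge1/8$. If $\|\mathbf u\|\ge\varrho$, then $\|\nabla_{\mathbf u}\Psi\|\ge\varrho-(\varrho-1)=1$. Likewise, $\|\nabla_{\mathbf y}\Psi\|\ge1$ if $\|\mathbf y\|\ge r$.

In the remaining region both cutoffs equal one and both Huber terms are quadratic. If some $u_l\in[2,3]$, then, because $\partial Q_j/\partial u_l\ge0$,

$$-\langle\nabla_{\mathbf u}\Psi,\mathbf o_l\rangle\ge-3+\alpha-(\alpha-4)=1.$$

Otherwise, since $u_J\le3$, we have $A_j\equiv1$ locally for some $j<J$, and $u_{j+1}<2$. There are two cases.

- If $\langle\mathbf y,\mathbf k_j\rangle\le1/2$, then $-\langle\nabla_{\mathbf y}\Psi,\mathbf k_j\rangle\ge\|\mathbf k_j\|^2-1/2\ge1/4$. As $\|\mathbf k_j\|\le2$, this gives $\|\nabla\Psi\|\ge1/8$.
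- If $\langle\mathbf y,\mathbf k_j\rangle>1/2$, then $-\langle\nabla_{\mathbf u}\Psi,\mathbf o_{j+1}\rangle\ge\phi'(u_{j+1})-u_{j+1}\ge1$. Indeed, either $u_{j+1}\le-1$ or $\phi'(u_{j+1})\ge3$. ■

### D. The Cost of Finding One Key

Say that $\mathbf y$ *hits* $\mathbf k$ if $\|\mathbf y\|\le2r$ and $\langle\mathbf y,\mathbf k\rangle\ge1/4$. In a *blackboard protocol*, devices write bits that everyone sees, and the bits written so far determine who writes next and when to stop.

We use the Gaussian logarithmic Sobolev inequality [21]. For $\mathbf k\sim N(0,I/D)$ and a smooth, bounded, positive function $g$, it states that

$$\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]\le\frac1{2D}\,\mathbb E\frac{\|\nabla g\|^2}{g}.\tag{15}$$

***Lemma 3:*** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\mathbf k\sim N(0,I/D)$. Given $\mathbf k$, let the devices hold independent inputs $\mathbf Y_i\sim N(\mathbf k,\nu I/D)$ and private randomness. They run a blackboard protocol of at most $b$ bits. Each device then lists at most $B$ points, using its own data and the transcript. If

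$$\nu\ge C_0,\qquad D\ge C_0\ln(2KB),\qquad\min\{b,KD\}\le c_0\nu D,$$

then the probability that some listed point hits $\mathbf k$ is at most $1/10$.

*Proof:* Let $Z_i$ consist of $\mathbf Y_i$ and the randomness of device $i$, and let $\Pi$ be the transcript. It takes at most $2^b$ values, and each event $\{\Pi=\pi\}$ is a product event $\bigcap_i\{Z_i\in\mathcal A_{i\pi}\}$.

Put $q_{i\pi}(\mathbf k)=\mathbb P(Z_i\in\mathcal A_{i\pi}\mid\mathbf k)$. After transcripts of probability zero are discarded, these functions are smooth and positive. Running the protocol on inputs with different means shows that

$$\sum_\pi\prod_iq_{i\pi}(\mathbf k^{(i)})=1\quad\text{for all }\mathbf k^{(1)},\dots,\mathbf k^{(K)}.\tag{16}$$

*Information in the transcript.* Fix $\mathbf k$. Let $\mathbf g=\sqrt{D/\nu}\,(\mathbf Y_i-\mathbf k)$, which is standard normal, and let $\mathbf a=\mathbb E[\mathbf g\mid Z_i\in\mathcal A_{i\pi}]$. Then $\nabla\ln q_{i\pi}=\sqrt{D/\nu}\,\mathbf a$. By Jensen's inequality,

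$$e^{\|\mathbf a\|^2}\le\mathbb E\big[e^{\langle\mathbf a,\mathbf g\rangle}\mid Z_i\in\mathcal A_{i\pi}\big]\le e^{\|\mathbf a\|^2/2}/q_{i\pi}.$$

Thus $\|\nabla\ln q_{i\pi}\|^2\le(2D/\nu)\ln(1/q_{i\pi})$.

Differentiating (16) in two different arguments shows that the vectors $\nabla\ln q_{i\Pi}(\mathbf k)$ of different devices are orthogonal in expectation. Hence

$$\mathbb E\|\nabla\ln\mathbb P(\Pi\mid\mathbf k)\|^2\le\frac{2D}\nu\,\mathbb E\ln\frac1{\mathbb P(\Pi\mid\mathbf k)}\le\frac{2Db}{\nu}.$$

Apply (15) to $g=\mathbb P(\pi\mid\cdot)$ and sum over $\pi$. This bounds the mutual information by $I(\mathbf k;\Pi)\le b/\nu$. Data processing also gives $I(\mathbf k;\Pi)\le\frac D2\ln(1+K/\nu)\le KD/\nu$. So $I(\mathbf k;\Pi)\le c_0D$.

*Change of measure.* Let $\eta=1/(512r^2)$. A fixed point hits $\mathbf k$ with probability at most $e^{-4\eta D}$. With $\varphi_{\mathbf k}$ the density of $N(\mathbf k,\nu I/D)$, define

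$$\Lambda=\frac{\mathbb P(\Pi\mid\mathbf k)}{\mathbb P(\Pi)},\qquad\Lambda_i=\frac{\varphi_{\mathbf k}(\mathbf Y_i)}{\varphi_0(\mathbf Y_i)},\qquad\Lambda_i'=\frac{q_{i\Pi}(0)}{q_{i\Pi}(\mathbf k)}.$$

Let $\mathbb Q_i$ be the following law. Draw $\mathbf k$ and $\Pi$ independently from their marginals. Then draw $Z_i$ from its law at mean $0$, conditioned on $\mathcal A_{i\Pi}$.

The true law of $(\mathbf k,\Pi,Z_i)$ has density $\Lambda\Lambda_i\Lambda_i'$ with respect to $\mathbb Q_i$. Under $\mathbb Q_i$, the list of device $i$ is independent of $\mathbf k$. So the probability that this list contains a hit while all three ratios are at most $e^{\eta D}$ is at most $Be^{-\eta D}$.

It remains to bound the three ratios.

- Since $\mathbb E[1/\Lambda]\le1$, we have $\mathbb E(\ln\Lambda)_+\le I(\mathbf k;\Pi)+1\le c_0D+1$.
- For $\nu\ge4/\eta$, we have $\mathbb E\Lambda_i=\mathbb E\,e^{D\|\mathbf k\|^2/\nu}=(1-2/\nu)^{-D/2}\le e^{\eta D/2}$.
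- By (16), $\mathbb E\Lambda_i'=1$.

The ratio $\Lambda$ is common to all devices. Markov's inequality and a union bound therefore show that a hit has probability at most

$$\frac{c_0D+1}{\eta D}+K\big(e^{-\eta D/2}+e^{-\eta D}+Be^{-\eta D}\big).$$

This is at most $1/10$ for small $c_0$ and large $C_0$. ■

### E. Proof of Theorem 2

*Step 1: Scaling.* Let $C_0\le\mu\le c_1m$, and put

$$\lambda=32\sqrt\epsilon,\qquad\ell=\frac{C_1\sqrt\mu\,\lambda}{L},\qquad J=\Big\lfloor\frac{n}{1024\,C_1^2\sqrt\mu}\Big\rfloor,\qquad f_i(\mathbf w)=\lambda\ell\,\Psi_i(\mathbf w/\ell).$$

Assume for now that $J\ge8$. The sample loss is $f_i(\mathbf w)+\langle\xi,\mathbf w\rangle$ with $\xi\sim N(0,\frac{\sigma^2}{2D}I_{2D})$.

After decreasing $c_1$ if necessary, Lemma 2(a) shows that regular draws satisfy Assumptions 1 and 2, as well as the stated second-moment bound. From now on we work in unscaled variables. There an access returns $\nabla\Psi_i(\mathbf x)+N(0,\frac{\tilde\sigma^2}{2D}I)$, with $\tilde\sigma=\sigma/\lambda$.

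*Step 2: Serializing the protocol.* We may make all random seeds of the protocol and all uploaded bits public, which subsumes every broadcast. Pad each round so that each device makes exactly $B^{(t)}$ accesses, and order the accesses cyclically over the devices. The uploads follow one bit at a time. Because the codes are prefix-free, public information determines whose turn it is.

Append a last round in which each device makes one access at the output point. Let $T'\le\min\{T,E\}$ be the number of original rounds that contain an access. Set

$$B=\Big\lceil\frac{4(20\bar E+1)}{J}\Big\rceil,\qquad b=\Big\lfloor\frac{80\bar U}{J}\Big\rfloor+1 .$$

*Step 3: A simulated run.* For $0\le j<J$, obtain $\Psi_i^{(j)}$ from $\Psi_i$ by replacing the scalars $u_l$, $l>j$, by $0$ and deleting the gate of $Q_j$. The Huber terms and cutoffs are unchanged.

This function involves only $\mathbf o_1,\dots,\mathbf o_j$ and keys and offsets of index at most $j$. It is affine in $\mathbf k_j+\mathbf z_{ij}$, so

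$$\nabla\Psi_i^{(j)}(\mathbf x)=\mathbf h_i(\mathbf x)+\mathbf M(\mathbf x)(\mathbf k_j+\mathbf z_{ij}).\tag{17}$$

Here $\mathbf h_i$ and $\mathbf M$ involve no key or offset of index $j$ or more. By Lemma 1, $\|\mathbf M(\mathbf x)\|\le C_2$ for an absolute constant $C_2$.

Call $\mathbf x$ *lucky for $j$* if $\|\mathbf u\|\le2\varrho$ and $u_l\ge1$ for some $l>j$. If $\mathbf x$ is not lucky for $j$ and $\mathbf y$ does not hit $\mathbf k_j$, then $\Psi_i=\Psi_i^{(j)}$ near $\mathbf x$.

The simulated run has phases $j=0,\dots,J-1$. It uses the seeds and noise vectors of the real run, but in phase $j$ it answers accesses with $\Psi_i^{(j)}$. If a requested point hits $\mathbf k_j$, the phase ends at once and the unanswered request passes to the next phase.

A phase can also *expire*. We run the argument separately with each of two rules.

- *Rule A:* it expires after $KB$ answered accesses or after $b$ uploaded bits.
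- *Rule B:* it expires after $KB$ answered accesses. In addition, one expiry occurs just before the first access of each round.

The simulation stops when the protocol ends or when phase $J-1$ ends. In any phase, each device requests at most $B$ accesses.

*Step 4: Lucky points are rare.* Up to the end of phase $j$, the simulation depends on the orthonormal system only through $\mathbf o_1,\dots,\mathbf o_j$. Given that history, each later $\mathbf o_l$ is uniform on the unit sphere of a subspace of dimension $D-j$.

On the unit sphere of $\mathbb R^{D'}$, a cap at height $s$ has measure at most $e^{-D's^2/2}$ [22]. So the probability that some answered point is lucky for its phase is at most

$$J^2KB\,\exp\Big(-\frac{D-J}{8\varrho^2}\Big).$$

By the assumption on $d$, this is at most $1/20$, and so is the probability of an irregular draw. If no answered point is lucky, the simulation is an initial part of the real run.

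*Step 5: Hits are rare.* Condition on the seeds, the orthonormal system, the keys and offsets of index below $j$, and the history before phase $j$. The key $\mathbf k_j$, its offsets and the unused noise vectors keep their original laws. To bound the probability of a hit, we may let the phase continue until expiry, ignoring hits.

Give device $i$ the $B$ vectors

$$\mathbf Y_{il}=\mathbf k_j+\mathbf z_{ij}+N\Big(0,\frac{\tilde\sigma^2}{2DC_2^2}I\Big),\qquad l=1,\dots,B,$$

with independent noise terms. By (17), the device can generate its $l$-th answer with the correct law as

$$\mathbf h_i(\mathbf x)+\mathbf M(\mathbf x)\mathbf Y_{il}+N\Big(0,\frac{\tilde\sigma^2}{2D}\big(I-\mathbf M\mathbf M^\top/C_2^2\big)\Big).$$

Given $\mathbf k_j$, the means $\mathbf Y_i=\frac1B\sum_l\mathbf Y_{il}$ are independent with law $N(\mathbf k_j,\nu I/D)$, where

$$\nu=\mu+\frac{\tilde\sigma^2}{2C_2^2B}.\tag{18}$$

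The residuals $\mathbf Y_{il}-\mathbf Y_i$ are independent of the means and of the key, so they count as private randomness.

The phase is thus a protocol of the kind in Lemma 3, with the $\mathbf y$-parts of the requested points as the lists. Under Rule B, all requests of a phase precede its bits, so the lemma applies with zero bits. Under Rule A, it applies if $\min\{b,KD\}\le c_0\nu D$.

In either case, the expected number of phases ended by a hit is at most $J/10$. With probability at least $4/5$, there are fewer than $J/2$ of them.

*Step 6: Counting phases.* We claim that

$$20\min\{\bar T,\bar E\}+1>J/4\qquad\text{and}\qquad\min\{b,KD\}>c_0\nu D.\tag{19}$$

If the first inequality fails, use Rule B. If the second fails, use Rule A.

By Markov's inequality, the probability that the draw is regular and the real run violates one of

$$E\le20\bar E,\qquad U\le20\bar U,\qquad T'\le20\min\{\bar T,\bar E\}$$

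is at most $3/20$. So with probability at least $1-\frac1{20}-\frac1{20}-\frac3{20}-\frac15>\frac12$, all of the following hold: the draw is regular, no answered point is lucky, these three bounds hold, and fewer than $J/2$ phases end by a hit.

On this event, at most $(E+1)/B\le J/4$ phases expire through accesses. The remaining expiries number at most $U/b\le J/4$ under Rule A, and at most $T'+1\le J/4$ under Rule B. Hence fewer than $J$ phases end, and the simulation answers the access at the output point.

That point is not lucky, so Lemma 2(b) gives $\|\nabla f(\hat{\mathbf w})\|^2\ge\lambda^2/256=4\epsilon$. Some regular draw therefore has expected error above $2\epsilon$. This contradiction proves (19).

Since $J\ge8$ and $c_0\nu D\ge2$, (19) implies

$$\min\{\bar T,\bar E\}\ge\frac J{160},\qquad K>c_0\nu,\qquad\bar U\ge\frac{c_0\nu DJ}{160}.\tag{20}$$

*Step 7: Choosing $\mu$.* First take $\mu=C_0$. This is admissible and gives $J\ge\max\{8,cn\}$, because $n,m\ge C$. Then (20) gives $\bar T,\bar E\ge cn$, and so $B\le C\bar E/n$. By (18), $\nu\ge cn\sigma^2/(\epsilon\bar E)$. The last two parts of (20) become

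$$\bar E\ge\frac{cn\sigma^2}{K\epsilon},\qquad\bar U\ge\frac{c\,d\,n^2\sigma^2}{\epsilon\bar E}.$$

Next take $\mu=c_1m$. If $J\ge8$, then $\nu\ge\mu$ and (20) give $\bar U\ge cdn\sqrt m$. If $J<8$, then $n\sqrt m\le Cm$. In both cases it remains only to prove $\bar U\ge cdm$.

*Step 8: A single key.* Let $\mu=c_1m$, with $c_1\le2^{-10}$. Draw one key and its offsets, and use exact gradients of

$$\Psi_i(\mathbf y)=\mathcal H_r(\mathbf y)-\langle\mathbf y,\mathbf k+\mathbf z_i\rangle,$$

scaled as in Step 1 but with $\ell=\lambda/L$. For regular draws the gap is $O(\epsilon/L)\le\Delta$. The other assumptions and the second-moment bound hold as before.

For a regular draw, $\|\bar{\mathbf z}\|\le1/16$. So $\|\nabla\bar\Psi(\mathbf y)\|<1/16$ forces $\|\mathbf y\|<r$ and $\|\mathbf y-\mathbf k\|<1/8$, and then $\mathbf y$ hits $\mathbf k$.

The function of device $i$ is determined by $\mathbf Y_i=\mathbf k+\mathbf z_i$. Fix the seeds, and cut the protocol off if it would exceed $\lceil20\bar U\rceil$ bits. Suppose that $\lceil20\bar U\rceil\le c_0\mu D$. Lemma 3, with $\nu=\mu$ and the output as the only listed point, bounds the probability of a hit by $1/10$.

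With probability at least $1-\frac1{20}-\frac1{20}-\frac1{10}$, the draw is then regular, the run is not cut off, and the error is at least $4\epsilon$. This again contradicts the assumed accuracy. Hence $\bar U\ge cdm$, and (7) follows. ■
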